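# Differentially Private Publication of Exact High-Dimensional Marginals via Sampling Alone

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Private methods for publishing high-dimensional data usually add noise to marginal tables and then repair the result. We show that the noise can be dispensed with. For any collection of marginal tables with $K$ linearly independent cells, we give an $(\epsilon,\delta)$-differentially private mechanism that outputs the *exact* tables of a subset of its input. On every dataset, with probability $1-\delta$, the subset omits only $\tilde O(K/\epsilon^2)$ records. No model, conditioning assumption or minimum cell count is needed. Every such mechanism must omit $\Omega(K/\epsilon)$ records when $\delta\le\epsilon/24$. Under pure privacy, where exactness holds with high probability, $\tilde O(K^2/\epsilon)$ omissions suffice, and this is tight for one-way marginals.

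We also introduce *tempered sampling*, which raises the distribution of a subsample's statistic to a logarithmic power. From any $\tilde O(d/(\epsilon\alpha^2))$ points of a finite $d$-dimensional grid, it privately finds a point of their convex hull within empirical Mahalanobis distance $\alpha$ of their mean.

Our mechanisms take exponential time. Assuming the hardness of learning with errors, no polynomial-time algorithm can privately select half of the records for exact publication, even for one-way marginals.

**Keywords:** Differential privacy, high-dimensional data, marginal tables, sampling, synthetic data

## 1. INTRODUCTION

A standard way to publish a high-dimensional dataset is to measure low-dimensional marginal tables and generate synthetic records from them. Chen, Xiao, Zhang and Xu [13] follow this plan with a junction tree. They use sampling to amplify the privacy budget and add Laplace noise to the tables. They then reconcile overlapping tables, and apply a threshold to reduce the bias caused by negative counts.

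These repairs aim to make the tables resemble tables of real people, but they can enforce only the constraints that the curator knows in advance. The repaired tables may contain a combination of values that nobody has. They may also violate a linear relation that every input record satisfies.

We ask whether sampling can do the whole job: *can one discard a few records, publish the true tables of the rest, and satisfy differential privacy?* Such tables would be consistent, integral and non-negative. Any analysis of them, whether a dependency graph, a fitted junction tree or a chi-squared test, would return exactly its answer on one real, nearly complete dataset.

For a single histogram, sampling and suppressing small cells is known to be private [12, 24]. Applied to the full contingency table, however, this discards every unique record, and in high dimensions all records may be unique. Checking the cells of each marginal separately is not enough either. Overlapping counts can expose a record through a linear or arithmetic relation even when every cell is large.

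**Contributions.** We show that the answer is yes for every dataset. The cost is governed by the rank $K$ of the tables, which is at most their total number of cells. For $d$ binary attributes, $K=O(d)$ for a fixed junction tree of bounded width and $K=O(d^2)$ for all two-way tables.

First, we introduce tempered sampling (Theorem 1). It releases the exact tables of a sample of about $\epsilon n/\log(n/\delta)$ of the $n$ records, once $n\ge\tilde O(K/\epsilon)$. It estimates the mean of every linear combination of cells to within $\tilde O(\sqrt{K/(\epsilon n)})$ times that combination's own standard deviation in the dataset. On a finite grid it gives nearly linear sample bounds for two well-studied problems: finding a point in the convex hull and estimating the empirical mean in Mahalanobis distance (Corollary 1).

Second, as our main result, we retain all but $\tilde O(K/\epsilon^2)$ records (Theorem 2). The mechanism draws batches from a distribution that penalizes entropy. This makes it very unlikely that a batch contains a record that its other members do not hide.

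Third, we obtain pure $\epsilon$-differential privacy, the notion used in [13], with $\tilde O(K^2/\epsilon)$ omissions (Theorem 3). Exactness then holds with high probability rather than always.

Finally, we prove the lower bounds in Table 1 (Theorems 4 and 5). We also show that algorithms that explicitly select the retained records cannot be efficient, assuming learning with errors is hard (Theorem 6).

**Table 1: Results for marginal tables of rank $K\ge2$ and sufficiently large $n$.** The first two rows take failure probability $\delta\le\epsilon/24$.

| Privacy | Quantity | Upper bound | Lower bound |
|---|---|---|---|
| $(\epsilon,\delta)$ | Error in standard deviations | $\tilde O(\sqrt{K/(\epsilon n)})$ | $\Omega(\sqrt{K/(\epsilon n)})$, every workload |
| $(\epsilon,\delta)$ | Omitted records | $\tilde O(K/\epsilon^2)$ | $\Omega(K/\epsilon)$, every workload |
| $\epsilon$ | Omitted records | $\tilde O(K^2/\epsilon)$ | $\Omega(K^2/\epsilon)$, one-way marginals |

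A factor $1/\epsilon$ remains open in the second row. The omitted records are not a uniform sample, since records that would be exposed have to go. We also do not claim a smaller worst-case error per cell than additive noise gives.

## 2. RELATED WORK

Barak et al. [4] make noisy marginals consistent by linear programming. PrivBayes [30] and the method of [13] handle many attributes through graphical models, and Ghazi et al. [18] generate synthetic data in fixed-parameter time for workloads of small treewidth. These methods yield the tables of *some* dataset, which need not be part of the input. The threshold mechanism of [13] was later shown not to be private [27], and we do not use it.

Chaudhuri and Mishra [12], Li et al. [24], and Bharadwaj and Cormode [7] obtain privacy by sampling when rare values are absent or suppressed. Bansal et al. [3] measure accuracy after allowing records to be dropped, and give mechanisms based on histograms. The cost of these methods grows with the number of distinct values or bins. For a single real-valued function, Linder et al. [25] privately return a number between its values on large subsets. We need all coordinates of a vector to be attained exactly by one subset.

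Noiseless privacy [8] releases exact answers by assuming that the adversary is uncertain about the data, whereas our guarantee is the standard worst-case one. Boedihardjo et al. [9] avoid additive noise by sampling from a reweighted random subset of the domain, and their synthetic sample has approximate marginals. Private multi-sampling [14, 29] imitates independent draws from a specified family, such as a Gaussian or a distribution on a small alphabet.

A point in the convex hull of data in $\{0,\dots,M\}^d$ can be found privately from about $d^{2.5}2^{O(\log^*M)}$ points [5], or from about $d^4\log M$ points with a faster algorithm [22]. Our bound is nearly linear in $d$ and logarithmic in $M$. The Mahalanobis mean estimators of [10, 11, 26] also have nearly linear sample size. They need no grid, but assume Gaussian, subgaussian or higher-moment conditions. We know of no earlier bound of this order for arbitrary datasets on a grid.

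Our proofs borrow several ideas. Entropy increments measure invariance under translation in the work of Kaimanovich and Vershik [21]. Extracting a fair coin from a nearly invariant distribution is the Bernoulli-part method of Mineka and McDonald; see [28]. Hiding the round in which a record is used resembles random check-ins [2]. Erdős and Sárközy [16] used sunflowers to find equal subset sums.

## 3. PROBLEM FORMULATION

### 3.1 Problem Statement

A dataset $D$ is a collection of at most $n$ records with values in a finite domain $\Omega$, where $n\ge2$ is public. Records with equal values are distinct elements. We write $D+x$ and $D-x$ for adding and removing a record. A *$p$-sample* keeps each record independently with probability $p$.

A *workload* is a map $\phi$ from $\Omega$ to real vectors. For marginal tables, $\phi(x)$ lists the indicators of all their cells. Put

$$g_x=(1,\phi(x)),\qquad T(S)=\sum_{x\in S}g_x .$$

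We write $|t|$ for the first coordinate of $t$, so $|T(S)|=|S|$. The *rank* $K$ is the dimension of the span of the $g_x$. Let $\mathcal T$ be the set of values of $T$ on datasets of size at most $n$, and let

$$b=\lceil\ln|\mathcal T|\rceil .$$

Our upper bounds depend on the workload only through $b$. Since $|\mathcal T|\ge n+1$, we have $b\ge\max\{2,\ln n\}$. For marginal tables, some $K$ coordinates determine the others and each lies in $\{0,\dots,n\}$. Hence $b\le\lceil K\ln(n+1)\rceil$.

*Definition 1. (Exactness)* A mechanism is *$(r,\beta)$-exact* if, on every $D$, with probability at least $1-\beta$ its output equals $T(S)$ for some $S\subseteq D$ with $|D\setminus S|\le r$.

**Differential Privacy.** Two datasets are *neighbors* if they differ by the addition of one record.

*Definition 2. (Differential Privacy [15])* A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if, for all neighbors $D,D'$ and all events $O$,

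$$\Pr[\mathcal M(D)\in O]\le e^\epsilon\Pr[\mathcal M(D')\in O]+\delta .$$

The case $\delta=0$ is called pure.

Changing a record, as in [13], takes two neighboring steps and affects only constants. Throughout, $0<\epsilon\le1$, and $0<\delta\le1/4$ unless privacy is pure. The notation $\tilde O$ hides polylogarithmic factors in all parameters. Entropies use natural logarithms.

### 3.2 Exposed Records

The following example shows that the records to be discarded cannot be recognized from small cells or from large distances.

EXAMPLE 1. *Take the one-way marginals of three binary attributes. Let $D$ contain many copies of each of $000$, $011$, $101$ and $110$, and one copy of $100$. Every cell is large and the covariance matrix is well conditioned. Yet the total number of ones in a subset is odd exactly when the subset contains $100$. A private mechanism that always outputs the tables of a subset must discard this record with probability at least $1-\delta$.*

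Our mechanisms deal with all such relations at once, without identifying them.

## 4. OUR SOLUTION

The solution has four parts.

1. **Temper a sample.** We release the exact statistic of a small fraction of the data.
2. **Measure exposure.** We show that a record is hidden whenever it adds little entropy to a random subset sum.
3. **Retain almost all records.** We repeatedly select batches whose members are hidden.
4. **Remove $\delta$.** We construct a subset sum that survives the deletion of any few records.

### 4.1 Tempering a Sample

Let $\mu_D$ be the distribution of $T(S)$ for a $p$-sample $S$ of $D$. Sampling from $\mu_D$ is not private, because an exposed record appears with probability $p$. Raising $\mu_D$ to the power $\lambda$ reduces this probability to about $p^\lambda$, while values that arise from many different subsets remain likely.

**Algorithm 1: Tempered Sampling**

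1. Set $\lambda=\ln((n+1)/\delta)$ and $p=\epsilon/(5\lambda)$.
2. Output $t$ with probability $\nu_D(t)=\mu_D(t)^\lambda/Z_D$, where $Z_D=\sum_s\mu_D(s)^\lambda$.

When $|t|>0$, define $\hat\phi$ by $t=|t|(1,\hat\phi)$. Let $\bar\phi$ be the mean of $\phi$ over $D$, and let $\sigma_D(v)$ be the standard deviation of $\langle v,\phi(x)\rangle$ for a uniform record $x$ of $D$.

THEOREM 1. *Algorithm 1 is $(\epsilon,\delta)$-differentially private and always outputs $T(S)$ for some $S\subseteq D$. If $|D|\ge320\,b\lambda/\epsilon$, then with probability at least $1-\delta$ we have $|t|\ge p|D|/2$ and*

$$|\langle v,\hat\phi-\bar\phi\rangle|\le 18\sqrt{\frac{b\lambda}{\epsilon|D|}}\;\sigma_D(v)\qquad\text{for all }v. \tag{1}$$

PROOF. The support of $\nu_D$ is that of $\mu_D$, so the output is always a subset sum. Note that $\lambda\ge2$ and $p\le1/10$.

*Privacy.* Fix $x\in D$, and abbreviate $\mu_{D-x},\nu_{D-x},Z_{D-x}$ to $\mu,\nu,Z$. Then

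$$\mu_D(t)=(1-p)\mu(t)+p\,\mu(t-g_x).$$

Translation preserves the $\ell_\lambda$ norm, so the triangle inequality gives $Z_D\le Z$. Dropping the second term gives $Z_D\ge(1-p)^\lambda Z$. In particular,

$$\nu_D(t)\ge(1-p)^\lambda\nu(t)\ge e^{-\epsilon}\nu(t)\qquad\text{for all }t.$$

For the other direction, let $\mathcal B_x=\{t:\mu(t-g_x)>4\mu(t)\}$. Outside $\mathcal B_x$,

$$\nu_D(t)\le\Big(\frac{1+3p}{1-p}\Big)^\lambda\nu(t)\le e^{5p\lambda}\nu(t)=e^\epsilon\nu(t).$$

On $\mathcal B_x$ we have $\mu_D(t)\le\big(\frac{1-p}4+p\big)\mu(t-g_x)$. Summing $\lambda$-th powers yields

$$\nu_D(\mathcal B_x)\le\Big(\frac14+\frac p{1-p}\Big)^\lambda\le e^{-\lambda}\le\delta. \tag{2}$$

*Accuracy.* By Jensen's inequality, $Z_D\ge e^{-b(\lambda-1)}$. The values with $\mu_D(t)<e^{-b-2}$ contribute at most $e^{-(b+2)(\lambda-1)}$ to $Z_D$. They therefore have probability at most $e^{-2(\lambda-1)}\le e^{-\lambda}$. Combining this with (2), with probability at least $1-(n+1)e^{-\lambda}=1-\delta$ the output lies in no $\mathcal B_x$ and has $\mu_D(t)\ge e^{-2b}$.

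Fix such a $t$. For a $p$-sample $S$, let $w_x=\Pr[x\in S\mid T(S)=t]$. Taking the conditional expectation of $T(S)$ gives $t=\sum_xw_xg_x$. Since $t\notin\mathcal B_x$,

$$w_x=\frac{p\,\mu_{D-x}(t-g_x)}{\mu_D(t)}\le4p .$$

The conditional law of $S$ has relative entropy $\ln(1/\mu_D(t))\le2b$ with respect to its original law. That law is a product, so $\sum_x\mathrm{kl}(w_x\|p)\le2b$, where $\mathrm{kl}$ is the Bernoulli relative entropy. Using $\mathrm{kl}(w\|p)\ge(w-p)^2/(2\max\{w,p\})$, we get

$$\sum_x(w_x-p)^2\le16pb .$$

Write $N=|D|$, so that $pN\ge64b$. By Cauchy–Schwarz, $|t|=\sum_xw_x\ge pN-4\sqrt{pbN}\ge pN/2$. Also,

$$|t|\cdot|\langle v,\hat\phi-\bar\phi\rangle|=\Big|\sum_x(w_x-p)\langle v,\phi(x)-\bar\phi\rangle\Big|\le4\sqrt{pbN}\,\sigma_D(v).$$

Dividing by $|t|$ proves (1). □

COROLLARY 1. *There is a constant $c$ such that the following holds for $0<\alpha\le1$. Given any*

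$$n\ge c\,\frac{d\log(nM)\log(n/\delta)}{\epsilon\alpha^2}$$

*points of $\{0,\dots,M\}^d$, an $(\epsilon,\delta)$-differentially private mechanism outputs, with probability at least $1-\delta$, a point $\hat\phi$ of their convex hull with $|\langle v,\hat\phi-\bar\phi\rangle|\le\alpha\,\sigma_D(v)$ for all $v$.*

PROOF. Apply Theorem 1 with $\phi(x)=x$, for which $|\mathcal T|\le(n+1)(nM+1)^d$. The output $\hat\phi$ is the mean of a non-empty subset. □

### 4.2 Measuring Exposure

Algorithm 1 leaves out most records. To keep almost all of them, we need a few random omissions to hide each record that stays.

For a set $B$ of records, let $U_B$ be the value of $T$ on a uniformly random subset of $B$. For $0<q\le1$, define

$$F_q(C)=\mathbb E_B\,H(U_B),\qquad B\text{ a }q\text{-sample of }C,$$

where $H(U_B)$ is the Shannon entropy for fixed $B$. Clearly $0\le F_q(C)\le b$.

*Definition 3. (Exposure)* For $x\notin C$, the exposure of $x$ in $C$ is

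$$\mathrm{ex}_q(x\mid C)=\frac{F_q(C+x)-F_q(C)}q=\mathbb E_B\big[H(U_{B+x})-H(U_B)\big].$$

Adding an independent variable cannot decrease entropy, so exposure is non-negative.

Fix an integer $L\ge1$ with $Lq\le1$. Let $\rho_C$ be the distribution of $T(S)$ when $S$ is obtained by discarding each record of $C$ independently with probability $Lq/2$. The next lemma turns a constant bound on exposure into an exponentially small failure probability.

LEMMA 1. *If $\mathrm{ex}_q(x\mid C)\le1/8$, then*

$$\sum_t\big(\rho_{C+x}(t)-3\rho_C(t)\big)_+\le e^{-L/18}.$$

PROOF. Write $g=g_x$. Since $\rho_{C+x}$ is a mixture of $\rho_C$ and its translate by $g$, it suffices to bound

$$\Delta=\sum_t\big(\rho_C(t-g)-3\rho_C(t)\big)_+ .$$

*Step 1: overlap.* Let $f_B$ be the distribution of $U_B$, and put

$$m_B(t)=\min\{f_B(t),f_B(t+g)\},\qquad\omega(B)=\sum_tm_B(t).$$

Thus $1-\omega(B)$ is the total variation distance between $U_B$ and $U_B+g$. Convolution cannot increase this distance, so $\omega$ is non-decreasing in $B$.

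For an independent fair bit $\xi$, Pinsker's inequality gives

$$H(U_{B+x})-H(U_B)=I(\xi;\,U_B+\xi g)\ge\tfrac12(1-\omega(B))^2 .$$

By the hypothesis and Jensen's inequality, $\mathbb E\,\omega(B)\ge1/2$ for a $q$-sample $B$ of $C$.

*Step 2: extracting a coin.* We have $\frac12(m_B(t)+m_B(t-g))\le f_B(t)$, and the left side has total mass $\omega(B)$. Hence $U_B$ can be written as $V+\eta\xi g$, where $\eta$ is a bit of mean $\omega(B)$ and $\xi$ is a fair bit independent of $(V,\eta)$.

*Step 3: combining blocks.* Independently assign each record of $C$ to one of $L$ blocks $B_1,\dots,B_L$, with probability $q$ each, or otherwise to no block. Keep the unassigned records and a uniformly random subset of each block. The resulting sum has distribution $\rho_C$.

Apply Step 2 independently in each block, and condition on the blocks and on all pairs $(V_l,\eta_l)$. The sum is then a constant plus $Yg$, where $Y\sim\mathrm{Bin}(m,1/2)$ and $m=\sum_l\eta_l$. The inequality $\Pr[Y=j]>3\Pr[Y=j+1]$ forces $j\ge3m/4$, and $\Pr[Y\ge3m/4]\le e^{-m/8}$ by Hoeffding's inequality. By convexity of the positive part,

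$$\Delta\le\mathbb E\,e^{-m/8}=\mathbb E\prod_{l=1}^L\big(1-\gamma\,\omega(B_l)\big),\qquad\gamma=1-e^{-1/8}.$$

The indicators that assign independent balls to bins are negatively associated [20]. For non-negative, non-increasing functions of disjoint sets of such indicators, the expectation of the product is at most the product of the expectations. Therefore $\Delta\le(1-\gamma/2)^L\le e^{-L/18}$. □

### 4.3 Retaining Almost All Records

Simply deleting the records of high exposure can start a cascade. Each deletion may expose other records, so one individual could decide the fate of many.

Algorithm 2 instead draws a small batch $C$ with a penalty proportional to $F_q(C)$. An exposed record pays a large penalty and almost never enters. Because $F_q\le b$, the total penalty is too small to prevent a large batch from forming.

**Algorithm 2: Exact Publication**

1. Set $\ell=\lceil\ln(28\ln(n)/\delta)\rceil$, $\kappa=8\ell$, $L=18\ell$ and $p=\epsilon^2/(28\ell)$.
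2. For $j\ge1$, set $n_j=n(1-p/4)^{j-1}$ and $q_j=32\kappa b/(pn_j)$. Let $J$ be the number of indices with $Lq_j\le1$.
3. Initialize the pool $X=D$.
4. For $j=1,\dots,J$:
   - Draw $C_j\subseteq X$ with probability proportional to $p^{|C_j|}\exp\big(-\kappa F_{q_j}(C_j)/q_j\big)$.
   - Form $S_j$ by discarding each record of $C_j$ independently with probability $Lq_j/2$.
   - Set $t_j=T(S_j)$ and $X=X\setminus C_j$.
5. Output $t_1+\dots+t_J$.

The schedule does not depend on the data. Put $n_*=32\kappa Lb/p$. Round $j$ is run exactly when $n_j\ge n_*$, and consequently

$$Jp\le4\ln n. \tag{3}$$

THEOREM 2. *Algorithm 2 is $(\epsilon,\delta)$-differentially private and always outputs $T(S)$ for some $S\subseteq D$. It is $(r,\delta)$-exact with*

$$r=O\Big(\frac{b\,\ell^3\log n}{\epsilon^2}\Big).$$

*For marginal tables of rank $K$, this is $\tilde O(K/\epsilon^2)$.*

PROOF. The sets $S_j$ are disjoint, so the output is $T(S_1\cup\dots\cup S_J)$.

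For privacy, fix neighbors $D$ and $D+x$, and put $\zeta=e^{-\ell}$. Call the sequence $(C_j\setminus\{x\},t_j)_{j\le J}$ the *transcript*. It determines the output, and it determines each pool apart from the presence of $x$. Let $P$ and $P'$ be its distributions on $D$ and $D+x$. We compare them in Steps 1–3 and count omissions in Step 4.

*Step 1: one round.* Fix a round and a pool $X$ without $x$. Let $\pi$ be the distribution of the batch, so that $(C,t)$ has distribution $Q(C,t)=\pi(C)\rho_C(t)$. Define

$$a(C)=\exp\big(-\kappa\,\mathrm{ex}_q(x\mid C)\big)\le1,\qquad\bar a=\mathbb E_\pi\,a(C).$$

On the pool $X+x$, the weight of $C+x$ is $p\,a(C)$ times the weight of $C$. The transcript entry $(C,t)$ therefore occurs with probability

$$\frac{Q(C,t)}{1+p\bar a}\ \text{ with }x\text{ staying in the pool},\qquad\frac{p\,a(C)\pi(C)\rho_{C+x}(t)}{1+p\bar a}\ \text{ with }x\text{ leaving it}. \tag{4}$$

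On the support of $Q$, let

$$u(C,t)=\min\Big\{3,\ \frac{a(C)\rho_{C+x}(t)}{\rho_C(t)}\Big\},\qquad\bar u=\mathbb E_Q\,u .$$

Then

$$\bar a-\bar u=\mathbb E_\pi\sum_t\big(a(C)\rho_{C+x}(t)-3\rho_C(t)\big)_+ .$$

If $\mathrm{ex}_q(x\mid C)>1/8$, the inner sum is at most $a(C)\le\zeta$. Otherwise it is at most $\zeta$ by Lemma 1. Hence $0\le\bar a-\bar u\le\zeta$.

Define an *ideal round* by replacing the two probabilities in (4) with

$$\frac{Q(C,t)}{1+p\bar u}\qquad\text{and}\qquad\frac{p\,u(C,t)\,Q(C,t)}{1+p\bar u}.$$

The real probabilities are at least $(1+p\bar u)/(1+p\bar a)\ge1-p\zeta$ times the ideal ones. So the two rounds are within total variation distance $p\zeta$.

Let $\tilde P$ be the transcript distribution on $D+x$ when ideal rounds are used for as long as $x$ is in the pool. By (3),

$$d_{TV}(P',\tilde P)\le Jp\zeta\le4\zeta\ln n. \tag{5}$$

*Step 2: the likelihood ratio.* For a given transcript, let $u_j$ and $\bar u_j$ be the quantities of Step 1 in round $j$. Put $s_0=1$ and $s_j=\prod_{i\le j}(1+p\bar u_i)^{-1}$. Once $x$ has left the pool, later rounds have the same conditional distribution as under $P$. Summing over the round in which $x$ leaves, if any, gives

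$$\Lambda:=\frac{d\tilde P}{dP}=s_J+\sum_{j=1}^Jp\,s_ju_j .$$

Since $s_{j-1}-s_j=p\,s_j\bar u_j$, we have $\sum_jp\,s_j\bar u_j=1-s_J$. Therefore

$$\Lambda=1+\sum_{j=1}^Jp\,s_j(u_j-\bar u_j). \tag{6}$$

*Step 3: concentration.* Both $s_j$ and $\bar u_j$ are determined before round $j$. The sum in (6) is thus a martingale under $P$, with increments of absolute value at most $3p$. Its conditional variances add up to at most

$$\sum_j3p^2s_j^2\bar u_j\le3p\sum_jp\,s_j\bar u_j\le3p .$$

Freedman's inequality [17] states that a martingale with increments bounded by $c$ and total conditional variance at most $V$ deviates by $y$ with probability at most $2\exp(-y^2/(2V+2cy/3))$. It gives

$$P\big(|\Lambda-1|>\epsilon/2\big)\le2e^{-\epsilon^2/(28p)}=2\zeta .$$

Outside this event, $e^{-\epsilon}\le\Lambda\le e^\epsilon$. On it, $\Lambda\le1+3pJ\le1+12\ln n$. With (5), every event $O$ satisfies

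$$P'(O)\le e^\epsilon P(O)+28\zeta\ln n,\qquad P(O)\le e^\epsilon P'(O)+2\zeta+4e\,\zeta\ln n .$$

Both additive terms are at most $\delta$, which proves privacy.

*Step 4: omissions.* We show inductively that the pool has at most $n_j$ records at the start of round $j$. This is true for $j=1$.

Since $0\le F_{q_j}\le b$, any event concerning $C_j$ is at most $e^{\kappa b/q_j}=e^{pn_j/32}$ times as likely as it is for a $\frac p{1+p}$-sample of the pool. Chernoff bounds now control three bad events.

- The batch has more than $2pn_j$ records. This has probability at most $e^{pn_j/32-pn_j/3}$.
- The pool has more than $n_{j+1}$ records, but the batch has fewer than $pn_j/4$. The unpenalized sample then has mean at least $pn_j/2$, so this has probability at most $e^{pn_j/32-pn_j/16}$.
- The batch has at most $2pn_j$ records, but more than $64\kappa Lb$ are discarded. The expected number discarded is at most $32\kappa Lb$, so this has probability at most $e^{-32\kappa Lb/3}$.

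As $pn_j/32\ge\kappa Lb$, each probability is at most $e^{-\kappa Lb}$. If any round is run, then $J\le n_*\le n\le e^b$ by (3). The total failure probability is therefore at most $3e^{b-\kappa Lb}\le\delta$.

If no bad event occurs, the induction goes through and the final pool has fewer than $n_*$ records. The number of omitted records is at most

$$n_*+64\kappa Lb\,J=O(b\,\ell^3\log n/\epsilon^2).\qquad\square$$

### 4.4 Achieving Pure Differential Privacy

Define $\mathrm{depth}_D(t)$ as the least number of records that must be deleted from $D$ so that no subset of the remainder has sum $t$. The depth is zero if $t$ is not a subset sum, and infinite if $t=0$.

We use the improved sunflower lemma [1] in the form of Bell, Chueluecha and Warnke [6]. There is a constant $c_0\ge4$ such that, for $k,b\ge2$, any family of at least $(c_0k\log b)^b$ distinct $b$-element sets contains $k$ sets whose pairwise intersections all coincide.

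LEMMA 2. *For every dataset $D$ and integer $h\ge1$, some $t\in\mathcal T$ has $\mathrm{depth}_D(t)>h$ and $|D|-|t|\le r_0$, where $r_0=O(hb\log b\log n)$ does not depend on $D$.*

PROOF. Let $W=e\,c_0b\log b$, and start with the pool $D$. Suppose the pool has $m\ge2hW$ records. It has at least $(m/b)^b$ subsets of size $b$, so at least $(m/(eb))^b$ of them share one value of $T$.

These subsets contain a sunflower with $k=\lfloor m/W\rfloor\ge2h$ members. Removing the common intersection leaves $k$ disjoint non-empty *petals* with equal sums, and hence equal sizes. Remove all these petals from the pool, retain $k-h$ of them, and discard the other $h$. Repeat until fewer than $2hW$ records remain, and discard those too. Let $t$ be the sum of the retained records.

Any $h$ records meet at most $h$ petals of each sunflower. Choosing those petals among the discarded ones represents $t$ without these records. Thus $\mathrm{depth}_D(t)>h$.

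A step that starts from $m$ records discards a fraction $h/k\le2hW/m$ of the records it removes. Summing a harmonic series and adding the final pool, at most $r_0=\lceil2hW(2+\ln n)\rceil$ records are discarded. □

THEOREM 3. *For every $0<\beta<1$ there is an $\epsilon$-differentially private, $(r,\beta)$-exact mechanism with*

$$r=O\Big(\frac{b\,(b+\log(1/\beta))\log b\log n}{\epsilon}\Big).$$

PROOF. Let $h=\lceil2(b+\ln(1/\beta))/\epsilon\rceil$ and $r=r_0+h$, with $r_0$ from Lemma 2. Give each $t\in\mathcal T$ the score

$$\mathrm{sc}_D(t)=\min\{\mathrm{depth}_D(t),\ r+1-|D|+|t|\}.$$

Adding a record changes this score by at most one. So the exponential mechanism [15], which outputs $t$ with probability proportional to $\exp(\epsilon\,\mathrm{sc}_D(t)/2)$, is $\epsilon$-differentially private.

A positive score means that $t$ is the sum of a subset omitting at most $r$ records. By Lemma 2, some score exceeds $h$. The probability of a non-positive score is therefore at most $e^be^{-\epsilon h/2}\le\beta$. □

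### 4.5 Producing Synthetic Datasets

Every output $t$ above belongs to $\mathcal T$. We can therefore publish a dataset $Y$ with $T(Y)=t$, chosen from $t$ alone, at no further privacy cost. The retained records themselves must stay secret.

With Algorithm 2, $Y$ has at least $|D|-\tilde O(K/\epsilon^2)$ records with probability $1-\delta$. Every function of the tables takes the same value on $Y$ as on the real subset $S$. In particular, empty cells stay empty, and every linear inequality on $g_x$ obeyed by all input records holds for the published average.

If the tables are the cliques of a junction tree, $Y$ is easy to build from $t$. List the rows of the root table. For each further clique, match its rows to the existing rows that have the same separator value. The counts agree because $t\in\mathcal T$, and the running intersection property prevents conflicting assignments.

## 5. THEORETICAL EVALUATION

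We now compare these guarantees with what any mechanism can achieve.

### 5.1 Limits under Approximate Privacy

THEOREM 4. *Fix any workload of rank $K\ge2$. Suppose $\delta\le\epsilon/24$, put $h=\lfloor\epsilon^{-1}\ln(\epsilon/(8\delta))\rfloor$, and let $n\ge Kh$. Let $\mathcal M$ be $(\epsilon,\delta)$-differentially private.*

*(a) If $\mathcal M$ is $(r,\delta)$-exact, then $r\ge Kh/2$.*

*(b) Suppose that, whenever $n/2\le|D|\le n$, with probability at least $1-\delta$ the output $\hat\phi$ satisfies $|\langle v,\hat\phi-\bar\phi\rangle|\le\alpha\,\sigma_D(v)$ for all $v$. Then $\alpha\ge\sqrt{(K-1)h/(2n)}$.*

PROOF. Choose values $x_1,\dots,x_K$ whose vectors $g_i=g_{x_i}$ are linearly independent. Let $O_i$ be the event that the output, read as $(1,\hat\phi)$ in part (b), lies in their span and has a non-zero coefficient on $g_i$.

Consider a dataset on these values with exactly $h$ copies of $x_i$. After those copies are deleted, $O_i$ has probability at most $\delta$. In (a) this follows from exactness. In (b), for the datasets of size $n$ used below, it follows because accuracy puts $\hat\phi$ in the affine hull of the remaining data. Applying privacy $h$ times gives, on the original dataset,

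$$\Pr[O_i]\le e^{h\epsilon}\delta+\delta\,\frac{e^{h\epsilon}-1}{e^\epsilon-1}\le\frac{2\delta e^{h\epsilon}}\epsilon\le\frac14. \tag{7}$$

For (a), take $h$ copies of each $x_i$. If $r<Kh/2$, then more than $K/2$ of the events $O_i$ occur with probability at least $1-\delta>1/2$. Their expected number exceeds $K/4$, contradicting (7).

For (b), take $h$ copies of each of $x_1,\dots,x_{K-1}$, and fill the dataset to size $n$ with $x_K$. By (7) and Markov's inequality, some accurate output has zero coefficients on a set $I\subseteq\{1,\dots,K-1\}$ of size at least $(K-1)/2$.

Take a linear functional that equals $1$ on $g_i$ for $i\in I$ and $0$ on the other $g_i$. It is an affine function of $\phi$, with mean $\theta=|I|h/n$ and standard deviation at most $\sqrt\theta$. Its estimate is $0$. Hence $\alpha\ge\sqrt\theta$. □

For marginal tables, Theorem 1 is thus optimal up to logarithmic factors, and Theorem 2 has the optimal dependence on $K$.

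### 5.2 Limits under Pure Privacy

A packing argument in the style of Hardt and Talwar [19] shows that the quadratic cost in Theorem 3 is necessary.

THEOREM 5. *Consider the one-way marginals of $d=2s\ge12$ binary attributes. Put $h=\lfloor s/(2\epsilon)\rfloor$ and let $n\ge sh$. Every $\epsilon$-differentially private, $(r,1/3)$-exact mechanism has $r\ge sh/2=\Omega(d^2/\epsilon)$.*

PROOF. For $z_1,\dots,z_s\in\{0,1\}^s$, let $D_z$ contain $h$ copies of each record $(e_i,z_i)$, where $e_i$ is the $i$-th unit vector. A subset with $c_i$ records of type $i$ has column sums $(c_1,\dots,c_s,\sum_ic_iz_i)$.

Suppose $r<sh/2$. With probability at least $2/3$, the output has this form with more than half of the $c_i$ positive. By averaging, we can fix $i$ and all $z_j$ with $j\ne i$ so that, for uniform $z_i$, the output has this form with $c_i>0$ with probability at least $1/3$.

Such an output determines $z_i$, so these events are disjoint for the $2^s$ choices of $z_i$. Each $D_z$ is $h$ additions away from the same dataset without type $i$. On that dataset the events have total probability at least $e^{-\epsilon h}2^s/3>1$, a contradiction. □

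### 5.3 Running Time

Algorithm 1 can be run by dynamic programming over $\mathcal T$, and Algorithm 2 by enumerating subsets. Both can identify the subset whose tables they publish. We show that no algorithm with this property is efficient. The argument does not cover mechanisms that produce a subset sum without finding the subset.

We assume the hardness of learning with errors (LWE) [23] in the following standard form. For every polynomial $n=n(k)$, there are a polynomial modulus $M$ and a noise distribution on the integers in $[-E,E]$, with $E\ge1$ and $M\ge50nE$, such that $n$ samples

$$(a,\ \langle a,s\rangle+\text{noise})\in\mathbb Z_M^{k+1}$$

are computationally indistinguishable from uniform. Here the secret $s$ and each $a$ are uniform. We encode a sample in $d=(k+1)\lceil\log_2M\rceil$ binary attributes.

THEOREM 6. *Under this assumption, for any polynomial $n(k)$ and any $\epsilon$, no randomized polynomial-time algorithm selects $S\subseteq D$ so that both of the following hold:*

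- *The one-way marginals of $S$ are $(\epsilon,1/10)$-differentially private.*
- *Whenever $|D|=n$, we have $|S|\ge n/2$ with probability at least $1/2$.*

PROOF. Run the algorithm on $n$ uniform records, and choose a uniform position $i$. Record $i$ is selected with probability at least $1/4$. Now replace all other records with LWE samples. Selection is efficiently observable, so this probability remains at least $1/4-o(1)$.

Call $c-\langle a,s\rangle\bmod M$ the *residue* of a record $(a,c)$. Given $s$, the one-way marginals of $S$ determine the sum of its residues. Let $O_s$ be the event that this sum lies outside $[-nE,nE]$ modulo $M$.

The residue of record $i$ is uniform, so it lies in $[-2nE,2nE]$ with probability at most $1/10$. If it lies outside this interval and the record is selected, then $O_s$ occurs. Thus $\Pr[O_s]\ge3/20-o(1)$. Without record $i$, the event $O_s$ is impossible. Fixing $s$ and the dataset by averaging contradicts privacy. □

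## 6. CONCLUSION

Marginal tables can be published with differential privacy and without noise, for every dataset, by leaving out records. Up to logarithmic factors and for fixed $\epsilon$, the number left out is linear in the rank of the tables under approximate privacy, and quadratic in the worst case under pure privacy. The release needs no consistency or non-negativity repair.

Two questions remain. The first is whether $\tilde O(K/\epsilon)$ omissions suffice under approximate privacy. The second is which restrictions on the data allow the retained records to be selected efficiently.
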